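# Training stability and generalization error without bounded-differences inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Kutin and Niyogi that training stability implies exponential bounds on generalization error. Exchanging one training example with a test example yields a linear recursion for the tail probability of the generalization error, and iterating the recursion gives the theorem.

The argument uses no martingales, moment generating functions, or higher moments, and it needs no separate estimate of the mean. The only probabilistic inequalities it invokes are the union bound and Markov's inequality. We recover the original bound with its constants, remove the lower restriction on the size of the deviation, and show by example that our upper restriction cannot be relaxed in general.

## 1 Introduction

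Algorithmic stability explains generalization through the way a learning algorithm responds to a change in its data. Bousquet and Elisseeff [3] obtained exponential bounds for algorithms whose cost changes little under *every* replacement of one training example. Kutin and Niyogi [12] showed that much less is needed. Under their condition, *training stability*, a small fraction of replacements may behave arbitrarily, and costs are compared only on the examples in the two training sets.

In this paper, we reprove their main result [12, Theorem 4.4]. The original proof first bounds the expected generalization error. It then shows that the generalization error usually changes little when one example is replaced. Finally, it applies Kutin's extension [11] of McDiarmid's inequality [13] to obtain concentration about the mean. Most of the difficulty lies in this last step.

Later work has concentrated on finding better substitutes for that step. Rakhlin, Mukherjee, and Poggio [15] derive an inequality of Kutin's type from the moment inequalities of Boucheron, Bousquet, Lugosi, and Massart [2]. Warnke [16] proves typical bounded differences inequalities by martingale methods. Combes [6] reduces a related statement to McDiarmid's inequality by Lipschitz extension, and Kontorovich [10] gives a martingale argument under a different, metric hypothesis. Each of these approaches rests on a concentration inequality for general functions of independent variables.

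We show that no such inequality is needed. The exchange of examples that bounds the *mean* of the generalization error also bounds its *tail*, provided that we carry the indicator of the tail event through the exchange. The outcome is a recursion: raising the threshold by a small fixed amount multiplies the tail probability by a factor less than one, up to an additive error. The rare unstable replacements contribute only this additive error, so there is no need to truncate, stop, or extend anything.

The ingredients have precedents. The exchange, without the indicator, is due to Bousquet and Elisseeff [3, Lemma 7]. Carrying a test function through an exchange is the basis of Chatterjee's approach to concentration by Stein's method [5]. Arratia and Baxendale [1] iterate a tail recursion obtained from a bounded size bias coupling, and Cook, Goldstein, and Johnson [7] allow such couplings to be bounded only with some probability. In learning theory, the closest argument we know is that of Feldman and Vondrák [8], who treat uniformly stable algorithms by applying the exchange to a sample selected from many independent ones by a differentially private rule. Our contribution is the recursion for the generalization error, and the resulting proof under training stability.

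We fix notation in Section 2. In Section 3, we define training stability and examine the effect of one replacement. Section 4 contains the recursion, our main bound (Theorem 4.2), and the theorem of Kutin and Niyogi (Theorem 4.3). In Section 5, we give an example which limits the range of that theorem. Section 6 lists open questions.

## 2 Preliminaries

Examples are drawn from a distribution $D$ on a space $Z$. A *training set* is a tuple $S=(z_1,\dots,z_m)\sim D^m$, where $m\ge 2$. A *learning algorithm* $\mathcal A$ maps $S$ to a hypothesis $f_S$. The *cost* of a hypothesis $h$ on an example $z$ is a number $c(h,z)\in[0,M]$, where $M>0$ is fixed. All functions are assumed measurable.

**Note 2.1** Deleting the $i$th entry of $S$ gives the tuple $S^i$. Overwriting the $i$th entry with $u$ gives the tuple $S^{i,u}$.

**Definition 2.2** We set
$$\mathrm{Err}_D(h)=\mathbf E_{z\sim D}\,c(h,z),\qquad \mathrm{Err}_S(h)=\frac1m\sum_{j=1}^m c(h,z_j),$$
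and we let $\mathrm{Err}_{S^i}(h)$ be the average cost over the $m-1$ entries of $S^i$. The *generalization error* is
$$\mathrm{gen}(S)=\mathrm{Err}_D(f_S)-\mathrm{Err}_S(f_S).$$

In particular, $|\mathrm{gen}(S)|\le M$.

## 3 Training stability

**Definition 3.1 (Kutin and Niyogi [12])** Let $S\sim D^m$ and $u\sim D$ be independent. The algorithm $\mathcal A$ is *$(\beta,\delta)$-training-stable* if, for every $i$, each of the following holds with probability at least $1-\delta$:

1. (CV stability) $\ |c(f_S,u)-c(f_{S^{i,u}},u)|\le\beta$.
2. (Overlap stability) $\ |\mathrm{Err}_{S^i}(f_S)-\mathrm{Err}_{S^i}(f_{S^{i,u}})|\le\beta$.

### 3.1 One replacement usually has a small effect

Choose $S\sim D^m$, $u\sim D$, and a uniform index $i\in\{1,\dots,m\}$ independently, and put $S'=S^{i,u}$. The whole proof concerns the four random variables
$$a=c(f_S,u),\qquad a'=c(f_{S'},u),\qquad g=\mathrm{gen}(S),\qquad g'=\mathrm{gen}(S'),$$
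and the two numbers
$$w=3\beta+\frac{2M}{m},\qquad \eta=(2m+2)\delta .$$

The next lemma unpacks the definition. Its comparison through a third training set is taken from [12, Theorem 3.16].

**Lemma 3.2** *If $\mathcal A$ is $(\beta,\delta)$-training-stable, then the event*
$$G=\{\,|a-a'|\le\beta\ \text{ and }\ |g-g'|\le w\,\}$$
*has probability at least $1-\eta$.*

**Proof:** Condition on $i$. By CV stability, $|a-a'|\le\beta$ except with probability $\delta$.

The sets $S$ and $S'$ share $S^i$, and the remaining example has weight $1/m$. So, by overlap stability, the training errors $\mathrm{Err}_S(f_S)$ and $\mathrm{Err}_{S'}(f_{S'})$ differ by at most $\beta+M/m$, except with probability $\delta$.

For the true errors, draw an independent $z\sim D$. Both $(S,z)$ and $(S',z)$ have law $D^{m+1}$, and $(S')^{i,z}=S^{i,z}$. By CV stability, each of $c(f_S,z)$ and $c(f_{S'},z)$ is within $\beta$ of $c(f_{S^{i,z}},z)$, except with probability $\delta$. Hence the event
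$$B=\{\,|c(f_S,z)-c(f_{S'},z)|>2\beta\,\}$$
has probability at most $2\delta$. By Markov's inequality, $\Pr(B\mid S,u)\le 1/m$ except with probability $2m\delta$. When this holds, averaging over $z$ shows that $\mathrm{Err}_D(f_S)$ and $\mathrm{Err}_D(f_{S'})$ differ by at most $2\beta+M/m$.

Adding the two differences gives $|g-g'|\le w$, and the three failure probabilities sum to $\eta$. ∎

## 4 Stability and generalization error

Write $p(t)=\Pr(g>t)$. Two steps remain:

1. Lemma 4.1: exchanging $z_i$ with $u$ bounds $p(t+w)$ in terms of $p(t)$.
2. Theorem 4.2: repeating this bound from $\tau/2$ up to $\tau$ shows that $p(\tau)$ is small.

**Lemma 4.1** *If $\mathcal A$ is $(\beta,\delta)$-training-stable, then, for every real $t$,*
$$p(t+w)\le\Big(1-\frac{t-\beta}{M}\Big)\,p(t)+\eta .$$

**Proof:** We estimate the expectation of
$$W=a\,\mathbf 1\{g>t\}-a'\,\mathbf 1\{g'>t\}$$
from both sides.

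Exchanging $z_i$ with $u$ shows that $(S',u)$ has the same law as $(S,z_i)$. So the second term of $W$ has the same expectation as $c(f_S,z_i)\,\mathbf 1\{g>t\}$. Given $S$, the mean of $c(f_S,u)-c(f_S,z_i)$ over $u$ and $i$ is exactly $g$. Therefore
$$\mathbf E(W)=\mathbf E\big(g\,\mathbf 1\{g>t\}\big)\ge t\,p(t). \tag{1}$$

In the other direction, $W\le M$ always, and $W\le0$ if $g\le t$. If $g>t+w$ and $G$ occurs, then $g'>t$, so $W=a-a'\le\beta$. Thus, in every case,
$$W\le\beta\,\mathbf 1\{g>t\}+M\,\mathbf 1\{t<g\le t+w\}+M\,\mathbf 1\{G\text{ fails}\}. \tag{2}$$

Taking expectations in (2), and using (1) and Lemma 3.2, we get
$$t\,p(t)\le\beta\,p(t)+M\big(p(t)-p(t+w)\big)+M\eta .$$
This rearranges to the claim. ∎

Our main bound now follows by iteration.

**Theorem 4.2** *If $\mathcal A$ is $(\beta,\delta)$-training-stable, then, for every $\tau>0$,*
$$\Pr(|\mathrm{gen}(S)|>\tau)\le 2\exp\left(\frac{-\tau^2}{12M\,(3\beta+2M/m)}\right)+m(m+1)\delta .$$

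**Proof:** We may assume $\tau<M$, since otherwise the left side is $0$. We may then assume $\tau\ge2w$, since otherwise the right side exceeds $2e^{-1/6}>1$.

Now $\beta\le w/3\le\tau/6$. So, for every $t\ge\tau/2$, we have $t-\beta\ge\tau/3$, and Lemma 4.1 gives
$$p(t+w)\le e^{-\tau/(3M)}\,p(t)+\eta .$$

Apply this $k=\lfloor\tau/(2w)\rfloor$ times, starting at $t=\tau/2$. We have $k\ge\tau/(4w)$ because $\tau\ge2w$, and $k\le m/4$ because $\tau<M$ and $w\ge2M/m$. Hence
$$p(\tau)\le p(\tau/2+kw)\le e^{-k\tau/(3M)}+k\eta\le\exp\left(\frac{-\tau^2}{12Mw}\right)+\frac{m(m+1)\delta}{2}.$$

Replacing the cost $c$ by $M-c$, with the same algorithm, preserves training stability and changes the sign of $g$. So $\Pr(g<-\tau)$ obeys the same bound. ∎

Kutin and Niyogi state their theorem for $T_{\min}\le\tau\le T_{\max}$, where $T_{\min}=O(1/m)$ and $T_{\max}$ is a constant. We obtain it with no lower restriction and with an explicit upper one.

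**Theorem 4.3 (Kutin and Niyogi [12, Theorem 4.4])** *Let $\lambda\ge0$ and $K>0$, and fix any*
$$0<T_{\max}<(\lambda+M)\sqrt{1440K}.$$
*There is an $m_0$, depending only on $\lambda$, $M$, $K$, and $T_{\max}$, with the following property. If $m\ge m_0$ and $\mathcal A$ is $(\frac\lambda m,e^{-Km})$-training-stable, then, for all $0<\tau\le T_{\max}$,*
$$\Pr(|\mathrm{gen}(S)|>\tau)\le4\exp\left(\frac{-\tau^2m}{1440(\lambda+M)^2}\right).$$

**Proof:** Let $C=1440(\lambda+M)^2$. Since $12M(3\lambda+2M)\le24(\lambda+M)^2\le C$, the first term in Theorem 4.2 is at most $2e^{-\tau^2m/C}$. Since $T_{\max}^2/C<K$, for all large $m$ the second term satisfies
$$m(m+1)e^{-Km}\le2e^{-T_{\max}^2m/C}\le2e^{-\tau^2m/C}.\qquad∎$$

**Remark 4.4** The same proof works with $24$ in place of $1440$, both in the exponent and in the condition on $T_{\max}$. We also never used the assumption, made in [12], that $\mathcal A$ is symmetric.

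**Remark 4.5** A uniformly stable algorithm is training-stable with $\delta=0$. In that case, Theorem 4.2 bounds the generalization error by $O\big(\sqrt{M(\beta+M/m)\log(2/\varepsilon)}\big)$ with probability $1-\varepsilon$, which is the rate of Feldman and Vondrák [8]. Sharper rates are known under uniform stability [9, 4, 14].

## 5 An example of rare overfitting

Let $\tau_*=(\lambda+M)\sqrt{1440K}$. If $\tau_*>M$, we can take $T_{\max}=M$, and Theorem 4.3 then holds for every $\tau>0$, because $|\mathrm{gen}(S)|\le M$. We now show that, if $\tau_*<M$, no proof can take $T_{\max}$ beyond $\tau_*$.

**Example 5.1** Instances are uniform on $[0,1]$, every label is $1$, and a wrong prediction costs $M$. Fix $r\in(0,1]$. For $m$ large enough that $e^{-Km}\le r$, define $q\in(0,1]$ by $rq^m=e^{-Km}$.

If every training instance lies in $[0,q]$, the algorithm predicts $-1$ at the points of $[0,r]$ that are not training instances, and $1$ elsewhere. Otherwise, it predicts $1$ everywhere.

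The output is always correct on its own training set, so the difference in overlap stability is always $0$. Likewise $a'=0$, while $a\ne0$ with probability $rq^m=e^{-Km}$. Hence the algorithm is $(\frac\lambda m,e^{-Km})$-training-stable for every $\lambda\ge0$. However,
$$\Pr(\mathrm{gen}(S)=rM)=q^m=\frac{e^{-Km}}{r}.$$

Taking $r=1$, we see that the inequality of Theorem 4.3 fails for large $m$ whenever $\tau_*<\tau<M$. If $\tau_*<M/4$, then any $r$ with $\tau_*/M<r<1/4$ makes it fail at $\tau=\tau_*$ as well.

## 6 Open questions

One question concerns the additive term in Theorem 4.2. Example 5.1, with $r$ slightly above $\tau/M$, shows that a term of order $M\delta/\tau$ is unavoidable. How far can the factor $m(m+1)$ be reduced? This does not affect the exponential rate in Theorem 4.3, but it matters when $\delta$ is only polynomially small, as in the analysis of maximum margin hyperplanes in [12].

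A second question concerns larger values of $\beta$. Under uniform stability, the dependence on $\beta$ is linear [14], whereas Theorem 4.2 gives $\sqrt{M\beta}$. What is the correct dependence under training stability?
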